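\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\date{}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\def\E{{\mathbb E}}
\def\Prob{{\mathbb P}}
\def\V{{\mathbb V}}
\def\ii{{\mathrm i}}
\def\Irr{{\mathcal E}}
\def\Cl{{\mathcal C}}
\def\Nor{{\mathcal N}}
\newcommand{\ind}[1]{[\![#1]\!]}

\begin{document}

\begin{flushleft}
{\Large\textbf{Sharp Limit Theorems for the Estimation of Dissimilarity of Urn Models}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
The dissimilarity probability of two discrete distributions is the chance that a draw from the first is missing from $k$ draws from the second. Hampton and Lladser proved that its minimum variance unbiased estimator is asymptotically normal, uniformly in $k$, under four conditions. These include a finite common support and comparable sample sizes. We give necessary and sufficient conditions for the same conclusion, for arbitrary distributions and arbitrary growth of the sample sizes. When the common support is infinite, the criterion is of Lindeberg type, and we make it explicit for power laws. When it is finite, we find the exact imbalance that the sample sizes may have. For comparable sample sizes and positive dissimilarity, we also characterize the distributions for which jackknife inference is valid uniformly in $k$. Finally, we determine the order of the largest estimation error over all $k$, which was known to tend to zero in probability.

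\section*{Introduction}
When two microbial environments are sampled, many species turn up in only one of the samples. Some are absent from the other environment, while others were simply missed. Hampton and Lladser~\cite{HL} quantified this through the \emph{dissimilarity probability}, a two-sample version of the discovery probability of Turing and Good~\cite{Good}. They found its optimal unbiased estimator, a U-statistic whose order may be as large as the sample size, and proved a central limit theorem that is uniform over all orders. That theorem requires the environments to share finitely many species, so that eventually every shared species is seen many times. It does not describe samples in which rare shared species keep appearing.

According to~\cite{HL}, Hampton's dissertation~\cite{Ham} has further uniformity results, for the jackknife and for unbalanced samples. We know it only from that description and its abstract, and so claim no priority for sufficient conditions when finitely many species are shared.

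More is known for a single environment. Zhang and Zhang~\cite{ZZ} characterized the asymptotic normality of Good's estimator by a divergence condition and a Lindeberg condition, and Chang and Grabchak~\cite{CG} treated Turing estimators of higher order. These results are the model for our first theorem. General limit theorems do not settle the two-sample problem. Those for U-statistics of growing order, such as~\cite{DR}, rest on a linear projection, which need not dominate here. Mirakhmedov's recent theory for several multinomial samples gives sufficient conditions, but does not apply to fixed distributions~\cite[Remark 3.2]{Mir}.

Here we determine exactly when the uniform central limit theorem of~\cite{HL} holds. We also obtain sharp counterparts of the accompanying results on the jackknife and on uniform convergence.

\subsection*{Probabilistic Formulation and Inference Problem}
Let $X_1,\ldots,X_{n_x}$ and $Y_1,\ldots,Y_{n_y}$ be independent draws with replacement from urn-$x$ and urn-$y$. There are countably many colors, and color $i$ has proportion $p_i$ in urn-$x$ and $q_i$ in urn-$y$. The supports are $I_x$ and $I_y$, and $I:=I_x\cap I_y$ is the \emph{overlap}. The parameters of interest are
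\[
\theta(k):=\sum_{i\in I_x}p_i(1-q_i)^k,\qquad \theta(\infty):=\sum_{i\in I_x\setminus I_y}p_i .
\]
Let $N_i$ be the number of draws of color $i$ from urn-$y$. For $k=1:n_y$, the estimator of~\cite{HL} is
\[
\hat\theta(k):=\frac1{n_x}\sum_{l=1}^{n_x}G_{X_l}(k),\qquad
G_i(k):=\binom{n_y-N_i}{k}\Big/\binom{n_y}{k}.
\]

We assume throughout that $I\neq\emptyset$ and that urn-$y$ has at least two colors. Otherwise $\hat\theta(k)$ is a binomial proportion that depends on neither $k$ nor the $y$-data. Under this assumption $\hat\theta(k)$ takes both values $0$ and $1$ with positive probability, so its variance $\sigma^2(k):=\V(\hat\theta(k))$ is positive.

The urns are fixed, and limits are taken along an arbitrary sequence of pairs $(n_x,n_y)$ with $n_x,n_y\to\infty$. We call the estimator \emph{uniformly normal} if
\begin{equation}\label{UN}
\max_{k=1:n_y}\ \sup_{t}\left|\Prob\left(\frac{\hat\theta(k)-\theta(k)}{\sigma(k)}\le t\right)-\Phi(t)\right|\to0,
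\end{equation}
where $\Phi$ is the standard normal distribution function. By P\'olya's theorem, it is equivalent to require this for each fixed $t$. Theorem 5 of~\cite{HL} establishes uniform normality when
\begin{enumerate}
\item[(a)] $I$ is finite;
\item[(b)] $q_i$ is not constant on $I$;
\item[(c)] $\theta(\infty)>0$;
\item[(d)] $n_x=\Theta(n_y)$.
\end{enumerate}

\section*{Results}
The contribution of color $i$ to the error caused by the $y$-data is
\[
\xi_i(k):=p_i\big(G_i(k)-(1-q_i)^k\big),
\]
a function of one binomial variable. It is close to normal unless the color is seldom drawn, or $G_i(k)$ is far from linear over the typical range of $N_i$. For $\epsilon>0$, we collect these two kinds of colors in the set
\[
\Irr_\epsilon(k):=\{i\in I:\ n_yq_i\le1/\epsilon\ \text{ or }\ k^2q_i\ge\epsilon n_y\}.
\]
Writing $\ind{\cdot}$ for an indicator, define
\[
\ell_\epsilon(k):=\frac1{\sigma^2(k)}\sum_{i\in\Irr_\epsilon(k)}\E\Big(\xi_i^2(k)\,\ind{|\xi_i(k)|>\epsilon\sigma(k)}\Big).
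\]

\begin{thm}\label{T:inf}
(Normality for infinite overlap.) If $I$ is infinite, the estimator is uniformly normal if and only if
\[
n_x\,\theta(n_y)\to\infty\qquad\text{and}\qquad \max_{k=1:n_y}\ell_\epsilon(k)\to0\ \text{ for every }\epsilon>0.
\]
\end{thm}

The criterion can often be read off from the tails of the urns.

\begin{cor}\label{C:tails}
(Explicit criteria.) Suppose that $I$ is infinite.
\begin{enumerate}
\item[(i)] If $\theta(\infty)>0$, $n_x=O(n_y)$, and $p_i^2\log(1/q_i)/q_i\to0$ along $I$, then the estimator is uniformly normal. Boundedness of this ratio is not sufficient, even when $n_x=n_y$.
\item[(ii)] Suppose $I$ can be enumerated so that $p_i=\Theta(i^{-\alpha})$ and $q_i=\Theta(i^{-\beta})$, with $\alpha,\beta>1$. Then the estimator is uniformly normal if and only if $\theta(\infty)>0$ or $n_x/n_y^{(\alpha-1)/\beta}\to\infty$.
\end{enumerate}
\end{cor}

For finite overlap, an algebraic coincidence matters. Call the urns \emph{resonant} if, for some $k\ge2$, the function
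\[
f_k(i):=p_i(1-q_i)^{k-1}
\]
is constant on $I_y$.

\begin{thm}\label{T:fin}
(Normality for finite overlap.) If $I$ is finite, the estimator is uniformly normal if and only if $\theta(\infty)>0$ and
\[
\begin{cases}
\log n_x=o(\sqrt{n_y}) & \text{when the urns are not resonant},\\
n_x=o(n_y^2) & \text{when they are resonant}.
\end{cases}
\]
\end{thm}

Theorems~\ref{T:inf} and~\ref{T:fin} together decide (\ref{UN}) in every case. Even under (a), they remove (b) and replace (d) by the exact condition.

Our remaining results depend on the urns through one sequence. For $j\ge0$, let
\[
\Cl_j:=\{i\in I:\ 2^{-j-1}<q_i\le2^{-j}\},\qquad w_j:=\sum_{i\in\Cl_j}\frac{p_i^2}{q_i}.
\]

The jackknife variance estimator of~\cite{HL} is $S^2(k):=S_x^2(k)+S_y^2(k)$. Here $S_x^2(k)$ is $(n_x-1)/n_x$ times the sum of the squared changes in $\hat\theta(k)$ caused by deleting one $x$-draw. The term $S_y^2(k)$ is defined likewise for $k<n_y$, and $S_y^2(n_y):=0$. Theorem 4 of~\cite{HL} concerns its consistency for finite overlap and fixed $k$. Below, a ratio with zero denominator is read as zero.

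\begin{thm}\label{T:jack}
(Uniform validity of the jackknife.) Assume (c) and (d), with $n_y$ running through all large integers. The following are equivalent:
\begin{enumerate}
\item[(i)] $w_j\to0$ as $j\to\infty$;
\item[(ii)] $\max_{k=1:n_y}\Prob\big(|S^2(k)/\sigma^2(k)-1|>\epsilon\big)\to0$ for every $\epsilon>0$;
\item[(iii)] (\ref{UN}) holds with $S(k)$ in place of $\sigma(k)$.
\end{enumerate}
Moreover, (i) follows already from the case $k=n_y$ of either (ii) or (iii).
\end{thm}

Finally, Theorem 3 of~\cite{HL} states that $\max_k|\hat\theta(k)-\theta(k)|\to0$ in probability. To give the rate, let $d:=\lfloor\log_2n_y\rfloor$, let $w_{(1)}\ge\cdots\ge w_{(d+1)}$ be the decreasing rearrangement of $w_0,\ldots,w_d$, and set
\[
\Lambda(n_y):=\max_{r=1:(d+1)}w_{(r)}\log(r+1)+\sum_{j>d}4^{d-j}w_j .
\]
A similar logarithm of the rank governs the local Glivenko--Cantelli problem of Cohen and Kontorovich~\cite{CK}, which concerns independent Bernoulli means.

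\begin{thm}\label{T:rate}
(Rate of uniform convergence.) There are absolute constants $c,C>0$ such that, for all urns and all sample sizes,
\begin{equation}\label{rate}
\frac{c\,\Lambda(n_y)-1}{n_y}\le\E\Big(\max_{k=1:n_y}|\hat\theta(k)-\theta(k)|^2\Big)\le\frac2{n_x}+\frac{C\,\Lambda(n_y)}{n_y}.
\end{equation}
For fixed urns, $\Lambda(n_y)=o(n_y)$. If in addition $I$ is infinite, the expectation is $\Theta\big(1/n_x+\Lambda(n_y)/n_y\big)$.
\end{thm}

\section*{Discussion}
Under (a)--(d), normality and the validity of the jackknife go together. For infinite overlap they separate. Suppose that (c) and (d) hold, and that on $I$ the proportions $p_i$ and $q_i$ are asymptotic to positive multiples of $i^{-\alpha}$ and $i^{-\beta}$. Then $w_j=\Theta(2^{j(\beta+1-2\alpha)/\beta})$, and our results give the following.

\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
Tails & Uniformly normal & Jackknife valid & Order of expectation in (\ref{rate})\\\hline
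$\beta<2\alpha-1$ & yes & yes & $1/n_y$\\
$\beta=2\alpha-1$ & yes & no & $(\log\log n_y)/n_y$\\
$\beta>2\alpha-1$ & yes & no & $n_y^{-(2\alpha-1)/\beta}$\\\hline
\end{tabular}
\end{center}

In the last two rows the jackknife fails already at $k=n_y$, the value used in the microbiome analysis of~\cite{HL}. There $S^2(n_y)=\hat\theta(n_y)(1-\hat\theta(n_y))/(n_x-1)$, which ignores the $y$-data. By Theorem~\ref{T:jack}, this omission is harmless exactly when $w_j\to0$, for instance when $\sum_{i\in I}p_i^2/q_i<\infty$.

The two thresholds in Theorem~\ref{T:fin} have different causes. For non-resonant urns the obstruction occurs at $k$ of order $\sqrt{n_y}$, where the $G_i(k)$ cease to be nearly linear. For resonant urns it occurs at a fixed $k$, where the linear terms cancel. Resonance is compatible with (a)--(c), as shown by $p=(1/5,2/5,2/5)$, $q=(1/3,2/3,0)$ and $k=2$.

We do not obtain a rate of convergence in (\ref{UN}), nor a consistent replacement for the jackknife when $w_j\not\to0$.

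\section*{Materials and Methods}
Given the $y$-data, $\hat\theta(k)$ is a sample mean, and this reduces normality to a question about $\sum_i\xi_i(k)$. For infinite overlap and large $k$, that sum is carried by colors of small total mass, whose counts are almost independent. This is a form of Poissonization, a classical device also used in~\cite{ZZ}. Summands that are not negligible are handled with Cram\'er's decomposition theorem, as in Zolotarev's non-classical limit theory~\cite{Zol}. For finite overlap we use projections, as in~\cite{HL}. For Theorem~\ref{T:rate} we linearize the increments in $k$, and then compare the linear part with a maximum over the classes $\Cl_j$.

From now on $m:=n_x$ and $n:=n_y$, sums over colors run over $I$ unless stated otherwise, and we often omit the argument $k$. Positive constants $c,C$ may change from line to line. They may depend on the urns, except in the proof of (\ref{rate}). Note that $\max_iq_i<1$. A maximum over $k$ tends to zero exactly when the maximized quantity does so for every choice of $k$ along the sequence. We therefore let $k$ vary with $(m,n)$ and pass to subsequences freely.

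We use Hoeffding's decomposition~\cite{Hoe48}. If a U-statistic $U$ of $Y_1,\ldots,Y_n$ has a symmetric kernel $h$ of order $k$, with canonical components $h_1,\ldots,h_k$, then
\begin{equation}\label{hoef}
\V(h)=\sum_{r=1}^k\binom kr\E h_r^2,\qquad \V(U)=\sum_{r=1}^k\binom kr^2\binom nr^{-1}\E h_r^2 .
\end{equation}
The first term of $\V(U)$ is the variance of the orthogonal projection $U_P:=\sum_l(\E(U|Y_l)-\E U)$. Since $\binom kr/\binom nr\le(k/n)^r$,
\begin{equation}\label{rem}
\E(U-\E U-U_P)^2\le(k/n)^2\,\V(h).
\end{equation}

The variable $G_i$ is the U-statistic with kernel $\ind{i\notin\{y_1,\ldots,y_k\}}$. Hence $\xi_i$ is centered, with projection $L_i:=-(k/n)f_k(i)(N_i-nq_i)$. Put
\[
B:=\sum_i\xi_i=\E(\hat\theta\,|\,Y)-\theta,\qquad
L:=\sum_iL_i=-\frac kn\sum_{l=1}^n\big(f_k(Y_l)-\E f_k(Y_1)\big),
\]
where $Y$ denotes the $y$-data, and put
\[
v:=\V(G_{X_1}|Y),\qquad a^2:=\frac{\E v}{m},\qquad b^2:=\V(B),\qquad s^2:=\sum_i\V(\xi_i).
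\]
Then $\sigma^2=a^2+b^2$ and $a^2\le1/m$.

We use Lemmas~\ref{L:mom}--\ref{L:dec} to prove Theorem~\ref{T:inf}.

\begin{lem}\label{L:mom}
Let $z_i:=k^2q_i/(n(1-q_i))$. For $i\in I$ and $D\subset I$,
\begin{gather}
p_i^2(1-q_i)^{2k}z_i=\V(L_i)\le\V(\xi_i)\le\frac{k^2}{n}\,p_i^2q_i(1-q_i)^k,\label{var}\\
\E(\xi_i-L_i)^2\le p_i^2(1-q_i)^{2k}(e^{z_i}-1-z_i),\label{lin}\\
\Big(1-\sum_{i\in D}\frac{q_i}{1-q_i}\Big)\sum_{i\in D}\V(\xi_i)\le\V\Big(\sum_{i\in D}\xi_i\Big)\le\sum_{i\in D}\V(\xi_i).\label{cov}
\end{gather}
In particular $b\le s$. Furthermore, $\max_ks(k)\to0$.
\end{lem}
\begin{proof}
The equality and the first inequality in (\ref{var}) follow from the definition of $L_i$ as a projection. Let $J$ be the size of the intersection of two independent uniform $k$-subsets of $\{1,\ldots,n\}$. Then $\E J=k^2/n$ and $\E G_i^2=\E(1-q_i)^{2k-J}$. As $J\le k$,
\[
\V(G_i)=\E\big[(1-q_i)^{2k-J}(1-(1-q_i)^J)\big]\le(1-q_i)^kq_i\,\E J,
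\]
which completes (\ref{var}). Next, $\E\binom Jr=\binom kr^2/\binom nr\le(k^2/n)^r/r!$. The binomial theorem gives $\E(1-q_i)^{-J}\le e^{z_i}$, so $\V(\xi_i)\le p_i^2(1-q_i)^{2k}(e^{z_i}-1)$. Subtracting $\V(L_i)$ yields (\ref{lin}).

For $i\ne i'$ and $u:=(1-q_i)(1-q_{i'})$, the same representation gives
\[
0\le-\mathrm{Cov}(G_i,G_{i'})=\E\big[u^{k-J}\big(u^J-(u-q_iq_{i'})^J\big)\big]\le\frac{k^2}{n}q_iq_{i'}u^{k-1}.
\]
Thus $0\le-\mathrm{Cov}(\xi_i,\xi_{i'})\le x_ix_{i'}$, where $x_i^2:=\V(L_i)q_i/(1-q_i)$. Summing, and applying the Cauchy--Schwarz inequality to $\sum_{i\in D}x_i$, proves (\ref{cov}). Finally, (\ref{var}) implies $s^2\le\sum_ip_i^2\min\{1,1/(nq_i)\}$, which tends to zero by dominated convergence.
\end{proof}

The next lemma removes the $x$-data from the problem.

\begin{lem}\label{L:x}
(i) For every real $z$,
\[
\Big|\E e^{\ii z(\hat\theta-\theta)}-e^{-z^2a^2/2}\,\E e^{\ii zB}\Big|\le a^2\Big(\frac{|z|^3}{m}+\frac{z^4}{m^2}\Big)+\frac{2z^2s}{m}.
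\]
(ii) Suppose that $m\sigma\to\infty$, $s=o(m\sigma^2)$ and $b/\sigma\to\lambda$. Then $(\hat\theta-\theta)/\sigma\Rightarrow\Nor(0,1)$ if and only if $B/\sigma\Rightarrow\Nor(0,\lambda^2)$.

\noindent(iii) If $I$ is infinite or $\theta(\infty)>0$, then $a^2(k)\ge c\,\theta(n)/m$ for all $k=1:n$.
\end{lem}
\begin{proof}
Given $Y$, the variable $A:=\hat\theta-\theta-B$ is the average of $m$ i.i.d.\ centered variables, bounded by $1$ and with variance $v\le1$. Taylor expansion of each of the $m$ factors gives
\[
\big|\E(e^{\ii zA}|Y)-e^{-z^2v/(2m)}\big|\le\frac{|z|^3v}{m^2}+\frac{z^4v}{m^3}.
\]
Now $v=\sum_{i\in I_x}p_iG_i^2-(\theta+B)^2$. Nonincreasing functions of distinct multinomial counts are nonpositively correlated~\cite{JP}, and squaring is $2$-Lipschitz on $[0,1]$. So the standard deviation of $v$ is at most $2s+2b\le4s$. Replacing $v$ by $\E v$ in the exponential therefore costs at most $2z^2s/m$ in expectation. This proves (i), and (ii) follows on taking $z=u/\sigma$ with $u$ fixed.

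For (iii), fix $i_0\in I$. Writing the variance $v$ as a sum over pairs of colors shows that $v\ge p_{i_0}\sum_{i\in I_x}p_i(G_i-G_{i_0})^2$. Let $i\ne i_0$. On the event $N_i=0$ we have $G_i-G_{i_0}\ge1-G_{i_0}(1)=N_{i_0}/n$, and the conditional mean of this ratio is at least $q_{i_0}$. Hence
\[
\E v\ge p_{i_0}q_{i_0}^2\sum_{i\in I_x\setminus\{i_0\}}p_i(1-q_i)^n .
\]
By hypothesis some $i\in I_x$ has $q_i<q_{i_0}$, so the last sum is at least $c\,\theta(n)$.
\end{proof}

Let $N_i^*$, $i\in I$, be independent variables with the same binomial laws as the $N_i$. Define $\xi_i^*$, $L_i^*$ and $B^*$ from them as before.

\begin{lem}\label{L:dec}
Suppose that $I$ is infinite and $k\to\infty$. Then $\V(\xi_i)=o(s^2)$ for each fixed $i$, and $b/s\to1$. If $z$ varies so that $z^2\V(\xi_i)\to0$ for each fixed $i$, then $\E e^{\ii zB}-\E e^{\ii zB^*}\to0$.
\end{lem}
\begin{proof}
Given $i$, choose $i'\in I$ with $(1-q_{i'})^2>1-q_i$. By (\ref{var}), $\V(\xi_i)/\V(\xi_{i'})\to0$, which proves the first claim. For $\delta>0$, choose a cofinite set $D\subset I$ with $\sum_{i\in D}q_i/(1-q_i)\le\delta$. The first claim and (\ref{cov}) give $\liminf b^2/s^2\ge1-\delta$. Hence $b/s\to1$.

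The total variation distance between the $\mathrm{Binomial}(n,u)$ and $\mathrm{Poisson}(nu)$ laws is at most $u$~\cite{BH}. Applying this to each coordinate shows that $(N_i^*)_{i\in D}$ is within $\delta$ of a vector of independent $\mathrm{Poisson}(nq_i)$ variables. Applying it to $\sum_{i\in D}N_i$ shows the same for $(N_i)_{i\in D}$, because this vector and the Poisson vector have the same law given their totals. The finitely many colors outside $D$ contribute $o(1)$ in $\mathcal L^2$ to $zB$ and $zB^*$. The two characteristic functions thus differ by at most $4\delta+o(1)$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{T:inf}.}
The variable $m\hat\theta(n)$ is a nonnegative integer with mean $m\theta(n)$. If this mean is bounded along a subsequence, Markov's inequality produces an atom of mass bounded away from zero, and (\ref{UN}) fails. So assume that $m\theta(n)\to\infty$. Then $m\sigma\to\infty$ uniformly in $k$, by Lemma~\ref{L:x}(iii).

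It suffices to consider subsequences along which $b/\sigma\to\lambda$ and $k$ is constant or tends to infinity. We show that along each of them, $(\hat\theta-\theta)/\sigma\Rightarrow\Nor(0,1)$ if and only if $\ell_\epsilon(k)\to0$ for all $\epsilon$.

If $k$ is constant, both statements hold. Indeed, $f_k$ is positive on $I$ and tends to zero along $I$, so $\V(f_k(Y_1))>0$. By (\ref{rem}) and the central limit theorem, $b^2\ge c/n$ and $B/b\Rightarrow\Nor(0,1)$. As $s^2\le k^2/n=O(\sigma^2)$, Lemma~\ref{L:x}(ii) gives normality. For $n>k^2/\epsilon$, (\ref{var}) gives $\ell_\epsilon(k)=O\big(\sum_{q_i\le1/(\epsilon n)}p_i^2q_i\big)\to0$.

Now let $k\to\infty$. Then $s\sim b\le\sigma$, so by Lemmas~\ref{L:x} and~\ref{L:dec} normality is equivalent to
\begin{equation}\label{star}
B^*/\sigma\Rightarrow\Nor(0,\lambda^2).
\end{equation}
Here $\V(B^*)/\sigma^2\to\lambda^2$. The Lindeberg--Feller theorem applies to the countable sums below, since one may discard a tail of variance $o(\sigma^2)$.

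Suppose that $\ell_\epsilon(k)\to0$ for each $\epsilon$. This remains true if $\epsilon\to0$ slowly enough, and then the variables $\xi_i^*/\sigma$, $i\in\Irr_\epsilon$, satisfy Lindeberg's condition. For the other colors $z_i\le C\epsilon$, so $\E(\xi_i^*-L_i^*)^2\le C\epsilon\V(L_i)$ by (\ref{lin}). Replacing their $\xi_i^*$ by $L_i^*$ changes $B^*$ by $o(\sigma)$ in $\mathcal L^2$. Each such $L_i^*$ is a sum of $n$ independent centered terms bounded by $y_i:=(k/n)f_k(i)$. Since $y_i^2nq_i(1-q_i)\le s^2$ and $nq_i>1/\epsilon$, we have $y_i^2\le C\epsilon s^2=o(\sigma^2)$ uniformly. The whole array thus satisfies Lindeberg's condition, and (\ref{star}) follows.

Conversely, assume (\ref{star}). We first show that, along any subsequence and for any varying sets $D\subset I$,
\begin{equation}\label{sub}
\sigma^{-2}\sum_{i\in D}\V(\xi_i)\to\gamma^2\quad\text{implies}\quad\sigma^{-1}\sum_{i\in D}\xi_i^*\Rightarrow\Nor(0,\gamma^2).
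\end{equation}
The normalized sums over $D$ and $I\setminus D$ are independent and bounded in $\mathcal L^2$. Their subsequential limit laws are centered and have convolution $\Nor(0,\lambda^2)$. By Cram\'er's theorem both are normal, possibly degenerate. By Fatou's lemma their variances are at most $\gamma^2$ and $\lambda^2-\gamma^2$. The variances add up to $\lambda^2$, so equality holds, and (\ref{sub}) follows.

Fix $\epsilon$. We claim that $\sup_{i\in\Irr_\epsilon}\V(\xi_i)=o(\sigma^2)$. Otherwise (\ref{sub}) provides a subsequence and colors $i\in\Irr_\epsilon$ with $\xi_i/\sqrt{\V(\xi_i)}\Rightarrow\Nor(0,1)$. If $nq_i\le1/\epsilon$, however, this variable has an atom of mass at least $(1-q_i)^n$, which is bounded away from zero. If $k^2q_i\ge\epsilon n$, then $z_i\ge\epsilon$, and (\ref{var}) gives $\xi_i\ge-p_i(1-q_i)^k\ge-\sqrt{\V(\xi_i)/\epsilon}$. Neither is compatible with a standard normal limit, which proves the claim.

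Finally take $D=\Irr_\epsilon$, along any subsequence on which the limit $\gamma$ in (\ref{sub}) exists. If $\gamma=0$ then $\ell_\epsilon(k)\to0$ trivially. If $\gamma>0$, the same conclusion follows from (\ref{sub}), the claim, and Feller's converse to Lindeberg's theorem.\hfill$\Box$\\

To verify the criterion in examples, we use a fourth moment bound.

\begin{lem}\label{L:four}
For $i\in\Irr_\epsilon(k)$ we have $\E\xi_i^4\le C_\epsilon\,p_i^2(k/n)\V(\xi_i)$, where $C_\epsilon$ depends only on $\epsilon$ and the urns.
\end{lem}
\begin{proof}
Let $t:=k/n$ and drop the index $i$. If $t\ge1/6$, the bound follows from $|\xi|\le p$. So let $t<1/6$.

Suppose that $nq\le1/\epsilon$. A union bound gives $0\le1-G\le tN$, so $\E(G-\E G)^4\le t^4\E(N+nq)^4\le C_\epsilon t^4nq$. By (\ref{var}), $\V(G)\ge t^2nq/C_\epsilon$, and the bound follows.

Suppose instead that $k^2q\ge\epsilon n$. By (\ref{var}), $\E G^2\le(1+1/\epsilon)\V(G)$. For independent uniform $k$-subsets $K_1,K_2,\ldots$ of $\{1,\ldots,n\}$, we have $\E G^r=\E(1-q)^{|K_1\cup\cdots\cup K_r|}$. Any three of these sets cover at most $n/2$ points. The mean of a convex function of a hypergeometric variable is at most that for the corresponding binomial variable~\cite[Theorem 4]{Hoe63}. Hence, given the preceding sets, each of $K_3$ and $K_4$ contributes an expected factor of at most $(1-q/2)^k$. It follows that
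\[
\E(G-\E G)^4\le16\,\E G^4\le16\,e^{-kq}\,\E G^2 .
\]
Since $e^{-kq}\le1/(kq)\le t/\epsilon$, the proof is complete.
\end{proof}

\noindent\textbf{Proof of Corollary~\ref{C:tails}.}
We saw that $\ell_\epsilon(k)\to0$ for constant $k$, so let $k\to\infty$. Then $s=O(\sigma)$. Lemma~\ref{L:four} and Markov's inequality give, for any $D\subset I$,
\begin{equation}\label{test}
\ell_\epsilon(k)\le\frac1{\sigma^2}\sum_{i\in D}\V(\xi_i)+C_\epsilon\sup_{i\in I\setminus D}\frac{kp_i^2}{n\sigma^2}.
\end{equation}

In (i), $m\theta(n)\to\infty$, and $n\sigma^2$ is bounded away from zero by Lemma~\ref{L:x}(iii). Take $D=\{i:kq_i>3\log k\}$. By (\ref{var}), $\sum_{i\in D}\V(\xi_i)\le1/(kn)$. Uniformly outside $D$, we have $p_i^2=o(q_i/\log(1/q_i))=o(1/k)$. So (\ref{test}) tends to zero.

For the counterexample, let $\nu_r:=2^{4^r}$ for $r\ge2$. Let the $r$-th group of shared colors have $\nu_r^{1/4}$ members, each with $p_i=\nu_r^{-1/2}$ and $q_i=(\log\nu_r)/(4\nu_r)$. Put the remaining mass of each urn on a color absent from the other. Then $\theta(\infty)>0$ and $p_i^2\log(1/q_i)/q_i\le4$ on $I$.

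Take $m=n=k=\nu_r$. In group $r$ we have $\xi_i=n^{-1/2}(\ind{N_i=0}-\pi)$, where $\pi:=(1-q_i)^n\sim n^{-1/4}$. This group contributes $(1+o(1))/n$ to $s^2$. Earlier groups contribute at most $\exp(-n^{3/4})$, and later ones $O(n^{-3})$. So $\sigma^2\le3/n$ for large $r$. Group $r$ lies in $\Irr_{1/2}(n)$, and its members satisfy $\xi_i>\sigma/2$ when $N_i=0$. Hence $\liminf_r\ell_{1/2}(n)\ge1/3$, and uniform normality fails.

In (ii), let $h:=k^{1/\beta}$. Applying (\ref{var}) to the colors $h\le i\le2h$ gives $s^2\ge c(k/n)h^{1-2\alpha}$. Take $D=\{i\le h^{1-1/(4\alpha)}\}$. The second term of (\ref{test}) is then $O(h^{-1/2})$. On $D$ we have $kq_i\ge ck^{1/(4\alpha)}$, so
\[
\sum_{i\in D}\V(\xi_i)\le(k^2/n)\exp(-ck^{1/(4\alpha)})=o(s^2).
\]
Thus the second condition of Theorem~\ref{T:inf} always holds. Comparison with an integral gives $\theta(n)=\theta(\infty)+\Theta(n^{-(\alpha-1)/\beta})$, which puts the first condition in the stated form.\hfill$\Box$\\

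\noindent\textbf{Proof of Theorem~\ref{T:fin}.}
If $\theta(\infty)=0$, then $\Prob(\hat\theta(n)=0)\to1$ and (\ref{UN}) fails. Assume that $\theta(\infty)>0$. Then $c/m\le a^2\le1/m$ and $s\to0$, uniformly in $k$. By Lemma~\ref{L:x}(ii), uniform normality is equivalent to
\begin{equation}\label{goal}
B/\sigma\Rightarrow\Nor(0,\lambda^2)\quad\text{for every subsequence and choice of $k$ with }b/\sigma\to\lambda.
\end{equation}
This convergence is automatic if $\lambda=0$. It is impossible if $\lambda>0$ and $B/\sigma$ is bounded below by a constant. Let $\rho:=1-\min_{i\in I}q_i$.

\emph{Non-resonant urns.} As $k\to\infty$, $\rho^{1-k}f_k(i)\to p_i\ind{q_i=1-\rho}$ uniformly on $I_y$. This limit is not constant, since otherwise $p_i$ and $q_i$ would both be constant on $I_y$ and the urns would be resonant. No $f_k$ with $k\ge2$ is constant either. Therefore
\begin{equation}\label{low}
b^2\ge\V(L)\ge c\,(k^2/n)\rho^{2k}\qquad(k\ge2).
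\end{equation}
As $0\le f_k\le\rho^{k-1}$ on $I_y$, Lyapunov's theorem gives $L/\sqrt{\V(L)}\Rightarrow\Nor(0,1)$ for any choice of $k\ge2$.

Suppose that $\log m=o(\sqrt n)$. Passing to subsequences, there are three cases. If $k=1$, then $B=L$, which is either zero or asymptotically normal. If $2\le k=o(\sqrt n)$, then (\ref{lin}) gives $\E(B-L)^2\le C(k^2/n)^2\rho^{2k}=o(\V(L))$. If $k\ge\delta\sqrt n$ for some $\delta>0$, then (\ref{var}) gives $mb^2\le mn\rho^{\delta\sqrt n}\to0$, so $\lambda=0$. In each case (\ref{goal}) holds.

Suppose instead that $\log m\ge\delta\sqrt n$ along a subsequence. Take $k=\lceil\gamma\sqrt n\,\rceil$, where $0<2\gamma\log(1/\rho)<\delta$. By (\ref{low}), $b\ge c\gamma\rho^k$ and $mb^2\to\infty$, so $\lambda=1$. But $B\ge-\rho^k$, so $B/\sigma$ is bounded below and (\ref{goal}) fails.

\emph{Resonant urns.} Here $I_y=I$ is finite, because $f_k$ is positive on $I$ and zero on $I_y\setminus I$. Hence $|f_k-\E f_k(Y_1)|^2\le C\,\V(f_k(Y_1))$ on $I_y$, for all $k$. So $L$, whenever it is not zero, is asymptotically normal after standardization. The kernel $\sum_ip_i\ind{i\notin\{y_1,\ldots,y_k\}}$ of $B$ has variance at most $\rho^k$. By (\ref{rem}), $\E(B-L)^2\le C/n^2$ for all $k$. If $m=o(n^2)$, this is $o(\sigma^2)$, and (\ref{goal}) holds.

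Conversely, fix $k\ge2$ with $f_k$ constant on $I_y$, so that $L=0$. Comparison of sampling with and without replacement gives $G_i\ge(1-N_i/n)^k-k^2/n$. By convexity $\xi_i\ge L_i-p_ik^2/n$, and so $B\ge-k^2/n$. The second canonical component of the kernel is
\[
h_2(y,y')=\sum_ip_i(1-q_i)^{k-2}\big(\ind{y=i}-q_i\big)\big(\ind{y'=i}-q_i\big).
\]
It is positive when $y=y'$, so (\ref{hoef}) gives $b\ge c/n$. Along a subsequence with $m\ge\delta n^2$, the ratio $b/\sigma$ is thus bounded away from zero while $B/\sigma$ is bounded below. So (\ref{goal}) fails.\hfill$\Box$\\

The last two proofs use $\varphi_k(q):=kq(1-q)^{k-1}$. This function is unimodal on $[0,1]$ and satisfies $0\le\varphi_k(q)\le\min\{1,kqe^{1-kq}\}$. They also use
\begin{equation}\label{H}
H(k):=k^2\sum_ip_i^2q_ie^{-kq_i/2}\le\sum_{j\ge0}w_j\,(k2^{-j})^2\exp(-k2^{-j}/4).
\end{equation}
The coefficients of the $w_j$ have a sum bounded uniformly in $k$, and each tends to zero as $k\to\infty$. So $w_j\to0$ implies $H(k)\to0$.\\

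\noindent\textbf{Proof of Theorem~\ref{T:jack}.}
We first rewrite the jackknife. Since $\hat\theta$ is the mean of $G_{X_1},\ldots,G_{X_m}$, their empirical variance (with divisor $m$) is $(m-1)S_x^2$. Let $\hat p_i$ be the proportion of $x$-draws of color $i$. For $k<n$, put
\[
F_l:=\hat p_{Y_l}\binom{n-1-N_{Y_l}}{k-1}\Big/\binom{n-2}{k-1},
\]
read as zero if $N_{Y_l}=n$. By Pascal's rule, the estimator computed without $Y_l$ equals $kF_l/(n-1)$ plus a term that does not depend on $l$. These $n$ estimators average to $\hat\theta$. Hence $S_y^2$ is $k^2/(n-1)$ times the empirical variance of $F_1,\ldots,F_n$.

Given $Y_1=i$, the ratio of binomial coefficients in $F_1$ is at most the fraction of $(k-1)$-subsets of the draws $Y_3,\ldots,Y_n$ that avoid $i$. That fraction lies in $[0,1]$ and has mean $(1-q_i)^{k-1}$. As $\E\hat p_i^2\le p_i^2+p_i/m$, we obtain
\begin{equation}\label{Sy}
n\,\E S_y^2\le2eH(k)+\frac{2k}{m}\sum_ip_i\varphi_k(q_i).
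\end{equation}
This holds trivially for $k=n$ as well.

Let $v_\infty:=\theta(\infty)(1-\theta(\infty))>0$. Since $\E|G_{X_1}-\ind{X_1\notin I_y}|=\theta(k)-\theta(\infty)$,
\begin{equation}\label{Sx}
ma^2\to v_\infty\quad\text{and}\quad mS_x^2\to v_\infty\text{ in probability, whenever }k\to\infty.
\end{equation}
Note also that $m\sigma^2\ge c$ and $s\to0$, so Lemma~\ref{L:x}(ii) is available for every choice of $k$.

Assume (i). If $k\to\infty$, then $nb^2\le H(k)\to0$ by Lemma~\ref{L:mom}. The right side of (\ref{Sy}) tends to zero by dominated convergence, because $k/m$ is bounded. So $m\sigma^2\to v_\infty$ and $mS^2\to v_\infty$ in probability, and Lemma~\ref{L:x}(ii) gives normality, with $\lambda=0$.

If $k$ is constant, the law of large numbers and bounded convergence show that $G_{X_1}-(1-q_{X_1})^k$ and $F_1-f_k(Y_1)$ tend to zero in $\mathcal L^1$. Hence $mS_x^2$ and $ma^2$ both tend in probability to $\V((1-q_{X_1})^k)$. Likewise $nS_y^2$ and, by (\ref{rem}), $nb^2$ both tend to $k^2\V(f_k(Y_1))$. So $S^2/\sigma^2\to1$ in probability. Normality follows from (\ref{rem}), the central limit theorem for $L$, and Lemma~\ref{L:x}(ii). The two cases prove (ii), and Slutsky's theorem gives (iii).

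For the converse we may assume that $I$ is infinite, since (i) is otherwise trivial. Take $k=n$, so that $mS^2\to v_\infty$ in probability by (\ref{Sx}). If (ii) holds at $k=n$, then $m\sigma^2\to v_\infty$, and so $mb^2\to0$. If (iii) holds at $k=n$, then $\sqrt m(\hat\theta-\theta)\Rightarrow\Nor(0,v_\infty)$, and we apply Lemma~\ref{L:x}(i) with $z=u\sqrt m$. In either case $\E e^{\ii u\sqrt mB}\to1$ for every real $u$.

Let $\pi_i:=(1-q_i)^n$. Since $m\V(\xi_i)\le m\pi_i\to0$ for fixed $i$, Lemma~\ref{L:dec} gives
\[
\big|\E e^{\ii u\sqrt mB^*}\big|^2=\prod_i\Big(1-2\pi_i(1-\pi_i)\big(1-\cos(u\sqrt m\,p_i)\big)\Big)\to1 .
\]
Now take $n=2^j$. On $\Cl_j$ the numbers $\pi_i(1-\pi_i)$ are bounded away from zero, so
\begin{equation}\label{cos}
\sum_{i\in\Cl_j}\big(1-\cos(u\sqrt m\,p_i)\big)\to0\qquad\text{for every }u.
\end{equation}
For nonempty $\Cl_j$, let $x_j:=\max_{i\in\Cl_j}\sqrt m\,p_i$. Then $\cos(ux_j)\to1$ for every $u$. Integrating over $u\in[0,1]$ gives $(\sin x_j)/x_j\to1$, so $x_j\to0$. Then (\ref{cos}) with $u=1$ gives $m\sum_{i\in\Cl_j}p_i^2\to0$. As $w_j\le2n\sum_{i\in\Cl_j}p_i^2$, this proves (i).\hfill$\Box$\\

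It remains to prove Theorem~\ref{T:rate}. For a process $Z$, write $\|Z\|:=(\E\max_{k=1:n}Z(k)^2)^{1/2}$. Let
\[
M:=\max_rw_{(r)}\log(r+1),\qquad W:=w_{(1)}+\sum_{j>d}4^{d-j}w_j,
\]
so that $\Lambda(n)\le M+W\le C\Lambda(n)$. Let $\omega_1,\ldots,\omega_n$ be independent uniform signs, independent of the data, and define
\[
\eta_i:=\frac{p_i}{q_i}\sum_{l:\,Y_l=i}\omega_l,\qquad T(k):=\sum_{j=0}^d\sum_{i\in\Cl_j}\varphi_k(q_i)\,\eta_i .
\]
The next two lemmas compare $B$ with $T$, and $T$ with $M$. Their constants are absolute.

\begin{lem}\label{L:BT}
We have $n\|B\|\le2\|T\|+C\sqrt{nW}$ and $\|T\|\le2n\|B\|+C\sqrt{nW}+\sqrt n$. Furthermore, $W\le C(n\|B\|^2+1)$.
\end{lem}
\begin{proof}
Set $G_i(0):=1$ and $B(0):=L(0):=0$. The difference $G_i(k-1)-G_i(k)$ is the probability that, in a random ordering of the $y$-data, color $i$ first occurs at position $k$. So $B(k-1)-B(k)$ is the centered U-statistic with kernel
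\[
h:=\frac1k\sum_ip_i\,\ind{i\text{ occurs exactly once in }y_1,\ldots,y_k}.
\]
The Efron--Stein inequality~\cite{ES} bounds $\V(h)$ by $\sum_l\E(h-h^{(l)})^2$, for any functions $h^{(l)}$ that do not depend on $y_l$. Let $h^{(l)}$ be given by the same formula with $y_l$ left out of the list. If $y_l=i$, then $|h-h^{(l)}|\le p_i/k$, and the difference vanishes unless $i$ occurs at most once among the other draws. That event has probability at most $2(1-q_i/2)^{k-1}\le4e^{-kq_i/2}$. Hence $\V(h)\le4H(k)/k^3$. By (\ref{H}), $H(k)\le CW$ for $k\le n$. Summing (\ref{rem}) over the increments gives
\[
\|B-L\|\le\sum_{k=1}^n\frac kn\sqrt{\frac{CW}{k^3}}\le C\sqrt{W/n}.
\]

Split $L=L'+L''$, where $L'$ collects the classes $\Cl_j$ with $j\le d$. The colors in $L''$ have $q_i<1/n$, so for them
\[
k(1-q_i)^{k-1}-(k-1)(1-q_i)^{k-2}=(1-q_i)^{k-2}(1-kq_i)\in[0,1].
\]
Each increment of $L''$ therefore has variance at most $n^{-1}\sum_{j>d}\sum_{i\in\Cl_j}p_i^2q_i\le4W/n^3$. Summing again gives $\|L''\|\le2\sqrt{W/n}$, so $\|B-L'\|\le C\sqrt{W/n}$.

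Let $\psi_k(i):=\varphi_k(q_i)p_i/q_i$ on $\Cl_0\cup\cdots\cup\Cl_d$, and $\psi_k(i):=0$ elsewhere. Then
\[
-nL'(k)=\sum_l\big(\psi_k(Y_l)-\E\psi_k(Y_1)\big),\qquad T(k)=\sum_l\omega_l\psi_k(Y_l),
\]
and $0\le\E\psi_k(Y_1)\le1$. Symmetrization with an independent copy of the data~\cite[Lemma 6.3]{LT} gives $n\|L'\|\le2\|T\|$ and $\|T\|\le2n\|L'\|+\sqrt n$. This proves the first two claims.

For the last claim, note that for every $k\le n$,
\[
n\|B\|^2\ge n\V(L(k))\ge\sum_i\varphi_k(q_i)^2\frac{p_i^2}{q_i}-1 .
\]
For $i\in\Cl_j$ we have $\varphi_{2^j}(q_i)\ge1/(2e)$, and also $\varphi_{2^d}(q_i)\ge2^{d-j-2}$ if $j>d$. Taking $k=2^j$ with $j\le d$ bounds the first term of $W$, and taking $k=2^d$ bounds the second.
\end{proof}

\begin{lem}\label{L:TM}
We have $\|T\|^2\le CnM$ and $M\le C(W+\|T\|^2/n)$.
\end{lem}
\begin{proof}
Only nonempty classes with $j\le d$ matter, and we may assume there is one. Each class is finite. Given $Y$, the $\eta_i$ are independent and symmetric, and $\sum_{i\in\Cl_j}\eta_i$ has variance $U_j:=\sum_{i\in\Cl_j}N_i(p_i/q_i)^2$. On $\Cl_j$ we have $(p_i/q_i)^2\le2^{j+1}w_j$, so
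\begin{equation}\label{U}
\E U_j=nw_j,\qquad\V\Big(\frac{U_j}{nw_j}\Big)\le2^{j+1-d}.
\end{equation}
In particular, $\Gamma:=\max_jU_j/(nw_j)$ satisfies $\E\Gamma\le1+(\sum_{j\le d}2^{j+1-d})^{1/2}\le3$.

Order each class by $q_i$, and let $Z_j$ be the largest absolute partial sum of the $\eta_i$ in $\Cl_j$. The total variation of $\varphi_k$ is at most $2$, and its suprema over the intervals $(2^{-j-1},2^{-j}]$ have a sum bounded uniformly in $k$. Summation by parts in each class gives $\max_k|T(k)|\le C\max_jZ_j$. L\'evy's maximal inequality and the sub-Gaussian bound for sums of signs~\cite{LT} give $\Prob(Z_j>x\,|\,Y)\le4\exp(-x^2/(2U_j))$. For $u\ge2$ it follows that
\[
\Prob\Big(\max_jZ_j^2>2un\Gamma M\,\Big|\,Y\Big)\le4\sum_{r\ge1}(r+1)^{-u}.
\]
Integrating in $u$ and averaging over $Y$ proves the first claim.

For the second, let $T_{j,j'}:=\sum_{i\in\Cl_{j'}}\varphi_{2^j}(q_i)\eta_i$, and take new independent signs $\omega'_j$. The vector $(\sum_{j'}\omega'_{j'}T_{j,j'})_j$ has the same law as $(T(2^j))_j$. Multiplying its $j$-th entry by $\omega_j'$ and averaging over the new signs leaves $T_{j,j}$. By Jensen's inequality,
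\begin{equation}\label{diag}
\E\max_jT_{j,j}^2\le\|T\|^2 .
\end{equation}

Let $r$ attain the maximum defining $M$. If $r$ is below an absolute constant then $M\le CW$, so assume that $r$ is large. Among the $r$ classes with largest $w_j$, keep the $\lfloor r/2\rfloor$ with smallest index. They satisfy $w_j\ge w_{(r)}$ and $j\le d-r/2$. By (\ref{U}) and Chebyshev's inequality, $U_j\ge nw_j/2$ for all of them with probability at least $1-16\cdot2^{-r/2}\ge1/2$.

Condition on such a value of $Y$. The retained $T_{j,j}$ are independent. Each is a sum of independent symmetric terms bounded by $(2^{j+1}w_j)^{1/2}$, with total variance at least $nw_j/(8e^2)$. By the Berry--Esseen inequality, it exceeds $\sqrt{\log r}$ standard deviations with probability at least
\[
1-\Phi(\sqrt{\log r})-C2^{-r/4}\ge1/r .
\]
So at least one of them does so with probability at least $1-e^{-1/3}$. Hence $\E\max_jT_{j,j}^2\ge cnw_{(r)}\log r$, and (\ref{diag}) completes the proof.
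\end{proof}

\noindent\textbf{Proof of Theorem~\ref{T:rate}.}
Let $A:=\hat\theta-\theta-B$. Given $Y$, the variables $N_{X_1},\ldots,N_{X_m}$ are i.i.d., and $G_{X_l}(k)$ is a nonincreasing $[0,1]$-valued function of $N_{X_l}$. So $\max_k|A(k)|$ is at most the uniform distance between their empirical and true distribution functions. This distance exceeds $x$ with probability at most $2e^{-2mx^2}$~\cite{Mas}, whence $\|A\|^2\le1/m$. Together with Jensen's inequality, this gives
\[
\|B\|\le\|\hat\theta-\theta\|\le m^{-1/2}+\|B\| .
\]
Lemmas~\ref{L:BT} and~\ref{L:TM} yield $n\|B\|^2\le C(M+W)$ and $M+W\le C(n\|B\|^2+1)$. This proves (\ref{rate}).

Since $w_{(r)}\log(r+1)\le rw_{(r)}\le\sum_{j\le d}w_j$, we have $\Lambda(n)/n\le\sum_j2^{-|j-d|}\,2^{-j}w_j$. This tends to zero because $\sum_j2^{-j}w_j\le2\sum_ip_i^2<\infty$.

Finally, let $I$ be infinite. Then $nb^2(1)=\V(p_{Y_1})>0$ and $ma^2(1)\to\V(q_{X_1})>0$. So $\|\hat\theta-\theta\|^2\ge\sigma^2(1)$ is eventually at least a positive multiple of $1/m+1/n$. Combined with (\ref{rate}), this gives the stated order.\hfill$\Box$

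\end{document}
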